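# Occupancy Mixing in Markov Decision Processes with Terminal States: Sharp Contraction and Termination Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process with terminal states, every mixture of occupancy measures is realized by a stationary policy, whose expected termination time is linear in the mixture. We ask how slowly this policy can terminate once we look beyond that expectation. Suppose that each component policy terminates within $H$ expected steps from every state. We prove that the $K$-fold Bellman operator of the realizing policy contracts in the occupancy norm at rate $\cos(\omega/(H+1))$ per step, where $\omega=\pi/3+\sqrt3/2$, whatever the number of states. The constant $\omega$ is optimal, already for an equal mixture of two deterministic policies. Mixing can therefore square the effective horizon, and can do no worse. From the worst initial state, the expected termination time is at most $1+|\mathcal X|(H-1)$, where $\mathcal X$ is the set of non-terminal states, and this is also optimal. Finally, we consider the stationary policy that matches the occupancy measure of an arbitrary history-dependent policy. All exponential moments of its return are dominated by those of a random walk along one trajectory of the original policy. For the termination time, this identifies the gambler's ruin as the extremal case.

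## 1 Introduction

Many reinforcement learning methods average occupancy measures and then recover a stationary policy by normalizing at each state. Tabular behavioral cloning on pooled demonstrations performs the same operation, as does fitting an $n$-gram model to a corpus. The operation preserves every expected cumulative reward. When the policy also decides when to stop, one wants to know whether the recovered policy still stops promptly.

Anonymous (2027) proves two results about Markov decision processes (MDPs) with terminal states that lead to this question. Expected termination time is linear along occupancy mixtures (Corollaries 1 and 2 there). The contraction modulus of the $K$-fold Bellman operator is a tail probability of the termination time (Theorem 1 there). The first result does not control the quantity in the second. *If two policies terminate quickly, how fast does the Bellman operator of their occupancy mixture contract, and how heavy can its termination tail be?*

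Realization of occupancy measures by stationary policies is classical (Altman, 1999; Feinberg & Piunovskiy, 2018), and Dufour & Prieto-Rumeau (2025) study the associated geometry. Laroche et al. (2022) observe that it can turn a deterministic episode length into a geometric one. Sokolov (2026) preserves the whole law of a stopping time, using a stopping rule that sees the clock.

The closest quantitative results concern bounded lengths. Haagerup & de la Harpe (1992) show that a Hilbert space contraction with $A^L=0$ has numerical radius at most $\cos(\pi/(L+1))$. Mathieu (2006) analyzes chains whose flow splits into cycles of bounded length, and we borrow the idea of splitting a Dirichlet form along these cycles. Hitting times of a chain have also been compared with those of its reversibilization (Aldous & Fill, 2002; Huang & Mao, 2018). We know of no earlier sharp answer to the question above.

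Our contributions are as follows:

- We determine the worst contraction rate of an occupancy mixture to be $1-(\omega^2/2+o(1))H^{-2}$. The upper bound is a Haagerup–de la Harpe inequality for bounded *expected* lifetimes, in which $\pi$ is replaced by $\omega=\pi/3+\sqrt3/2$ (Theorems 1 and 2).
- We determine the exact worst-case expected termination time from an arbitrary state (Theorem 3).
- We bound every exponential moment of every return by a one-dimensional random walk. For the termination time, the bound is attained for each finitely supported length distribution (Theorem 4).
- We derive tail and moment bounds that are optimal up to universal constants (Theorem 5).

The upper bounds do not require that all policies terminate. The examples in Theorems 2 and 3 do have this property, so assuming it would not improve those results.

## 2 Preliminaries

**MDPs with terminal states.** Let $\mathcal X$ and $\mathcal A$ be finite sets of non-terminal states and actions. Let $s_\perp$ be the terminal state, $\alpha$ the transition kernel, $\mu_0\in\Delta_{\mathcal X}$ the initial distribution, and $T$ the hitting time of $s_\perp$. An MDP is *proper* if every stationary policy terminates almost surely from every state. For a stationary policy $\pi$, define $H(\pi):=\max_{s\in\mathcal X}\mathbb E^\pi_s[T]$ and

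$$(\mathcal F^\pi Q)(s,a):=r(s,a)+\sum_{s'\in\mathcal X}\sum_{a'}\alpha(s'\mid s,a)\pi(a'\mid s')Q(s',a').$$

**The realizing policy.** Let $\sigma$ be a randomized, history-dependent policy with $\mathbb E[T]<\infty$. The symbols $s_t,a_t,T$ refer to its trajectory from $\mu_0$. Define

$$\nu(s,a):=\mathbb E\sum_{t<T}\mathbb 1\{s_t=s,a_t=a\},\qquad \nu(s):=\sum_a\nu(s,a),\qquad \pi_\nu(a\mid s):=\frac{\nu(s,a)}{\nu(s)},$$

where the last definition applies on $\mathcal X_\nu:=\{s:\nu(s)>0\}$. Let $P$ be the substochastic state kernel of $\pi_\nu$ on $\mathcal X_\nu$. Let $\widetilde T$ and $\widetilde R$ be the termination time and cumulative reward of $\pi_\nu$ from $\mu_0$.

If $\sigma$ draws an index $i$ with probability $\lambda_i$ and then follows a stationary policy $\pi_i$ with occupancy measure $\nu_i$, then $\nu=\sum_i\lambda_i\nu_i$. In this case we call $\pi_\nu$ the *occupancy mixture* of the $\pi_i$, and set $\pi_\nu=\pi_1$ outside $\mathcal X_\nu$.

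**Notation.** Inner products and norms are those of $L^2(\nu)$. We write $\rho(A)$ for the spectral radius and $w(A):=\sup_{\|f\|=1}|\langle f,Af\rangle|$ for the numerical radius, with $f$ complex. We use the elementary bounds $\rho(A)\le w(A)$ and $\|A\|\le2w(A)$, and Berger's inequality $w(A^k)\le w(A)^k$ (Pearcy, 1966). For a nonnegative matrix, the supremum defining $w$ may be restricted to $f\ge0$.

The next lemma collects standard facts.

**Lemma 1.** *For every function $g$,*

$$\mathbb E\sum_{t<T}g(s_t,a_t,s_{t+1})=\sum_{s,a,s'}\nu(s)\pi_\nu(a\mid s)\alpha(s'\mid s,a)\,g(s,a,s').\tag{1}$$

*Moreover, $\nu=\mu_0+\nu P$, $\rho(P)<1$, and $\mathbb E(\widetilde T-k)_+=\langle1,P^k1\rangle$ for all integers $k\ge0$. In particular, $\mathbb E\widetilde T=\mathbb ET$.*

The proof is in Appendix A.

Section 3 uses the following assumption. Let $\mathcal H_t$ be the history through $s_t$, including any initial randomization.

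**Assumption 1.** *There is $H\ge1$ such that $h_t:=\mathbb E[(T-t)_+\mid\mathcal H_t]\le H$ almost surely for all $t$.*

It holds for every mixture of stationary policies with $H(\pi_i)\le H$.

## 3 Occupancy mixtures and the K-fold Bellman operator

In this section, we first find the optimal dimension-free contraction rate, and then consider the worst initial state.

### 3.1 Contraction in the occupancy norm

A stationary policy with $H(\pi)\le H$ has spectral radius at most $1-1/H$, since its kernel maps the vector $h$ of expected termination times to $h-1\le(1-1/H)h$. The following theorem shows how much of this survives mixing.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\omega:=\pi/3+\sqrt3/2$. Then*

$$\rho(P)\le w(P)\le\cos\frac{\omega}{H+1}.$$

*Consequently, for all $K\ge1$ and all $Q_1,Q_2$,*

$$\big\|(\mathcal F^{\pi_\nu})^KQ_1-(\mathcal F^{\pi_\nu})^KQ_2\big\|\le2\cos^{K-1}\!\Big(\frac{\omega}{H+1}\Big)\|Q_1-Q_2\|,$$

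$$\mathbb E(\widetilde T-K)_+\le\mathbb E[T]\,\cos^K\!\Big(\frac{\omega}{H+1}\Big).$$

The proof is in Appendix B.1. In particular, the $K$-fold operator is a contraction once $K\ge1+0.38(H+1)^2$.

Neither the square nor the constant $\omega$ can be improved.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $H$, there is a proper MDP with two actions with the following property. Its two constant-action policies satisfy $H(\pi_0),H(\pi_1)\le H$, and their equal-weight occupancy mixture satisfies*

$$\rho(P)\ge1-\frac{\omega^2+\varepsilon}{2H^2}.$$

Appendix B.2 gives the construction. Because this is a bound on the spectral radius, no other norm gives a better rate.

### 3.2 The worst initial state

Contraction in the supremum norm depends on the worst initial state. Here the number of states must enter, and it enters linearly.

**Theorem 3.** *Every occupancy mixture of stationary policies with $H(\pi_i)\le H$ satisfies*

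$$H(\pi_\nu)\le1+|\mathcal X|(H-1).$$

*For every value of $|\mathcal X|$ and every $H>2$, the right-hand side is the supremum of $H(\pi_\nu)$ over mixtures of two such deterministic policies in proper MDPs.*

The proof is in Appendix B.3. By Markov's inequality, as in Anonymous (2027, Theorem 1), $(\mathcal F^{\pi_\nu})^K$ is then a supremum-norm contraction for $K>2+|\mathcal X|(H-1)$.

**Remark 1.** *Averaging action probabilities admits no polynomial bound. Take the states $|j|<N$, with termination at $\pm N$. Let $\pi_+$ send $j\ge0$ to $j+1$ and $j<0$ to $0$, and let $\pi_-$ be its mirror image. Then $H(\pi_\pm)\le N+1$. Under $(\pi_++\pi_-)/2$, an excursion from $0$ terminates with probability $2^{1-N}$, so termination takes at least $2^{N-1}$ expected steps. Every occupancy mixture of $\pi_\pm$ takes at most $2N^2$.*

## 4 Distribution of the return and the termination time

We now drop Assumption 1 and require only $\mathbb E[T]<\infty$.

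### 4.1 Comparison with a random walk along the trajectory

Draw a trajectory of $\sigma$ and form the path with vertices $-1,0,\dots,T$. For $0\le t<T$, give the edge $\{t,t+1\}$ the reward $r_t:=r(s_t,a_t)$. Give the edge $\{-1,0\}$ a fixed reward $r_{-1}:=c$. A walker starts at a uniformly random endpoint, steps inward, and then performs simple random walk until it reaches an endpoint.

Let $W$ be the total reward of its edge crossings, and let $\tau(T)+1$ be their number. Thus $\tau(n)$ is the duration of a fair gambler's ruin game with fortunes $1$ and $n$, which has mean $n$ and variance $(n^3-n)/3$.

**Theorem 4.** *For every reward function $r$, of arbitrary signs, and every $c\in\mathbb R$,*

$$\mathbb E\,e^{c+\widetilde R}\le\mathbb E\,e^{W}.$$

*In particular,*

$$\mathbb E\,e^{z\widetilde T}\le\mathbb E\,e^{z\tau(T)}\quad(z\in\mathbb R),\qquad\qquad \mathbb E\widetilde T^2\le\mathbb ET^2+\tfrac13\mathbb E[T^3-T].$$

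*For every finitely supported law of $T$, there are an MDP and a policy $\sigma$ for which $\widetilde T$ has exactly the law of $\tau(T)$.*

The proof is in Appendix C.1.

**Remark 2.** *The exponentials cannot be replaced by all convex functions. Let actions name the next state, and let $\sigma$ produce the state sequences $xyx$ and $yzzy$ with equal probability. Under $\pi_\nu$, the expected termination times from $x,y,z$ are $3,4,6$. Hence $\sum_{k\ge0}\mathbb E(\widetilde T-k)_+=15=\sum_{k\ge0}\mathbb E(\tau(T)-k)_+$, and termwise domination would force the two laws to agree. However, $\mathbb P(\widetilde T=1)=5/12$ and $\mathbb P(\tau(T)=1)=1/2$.*

### 4.2 Tails and moments

The gambler's ruin remains extremal, up to constants, for tails and for all higher moments.

**Theorem 5.** *(a) If $T\le L$ almost surely, then $\mathbb E(\widetilde T-k)_+\le\mathbb E[T]\cos^k(\pi/(L+1))$ for all integers $k\ge0$.*

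*(b) For every real $p>1$,*

$$\mathbb E\widetilde T^{\,p}\le2(2p-2)^{p-1}\,\mathbb E\,T^{2p-1}.$$

*(c) For $n\ge2$, even $k\ge0$, and $p>1$,*

$$\mathbb E(\tau(n)-k)_+\ge\frac{8n}{\pi^2}\cos^k\frac{\pi}{n+1},\qquad \mathbb E\,\tau(n)^p\ge\frac8{\pi^2}e^{-4\pi^2p}(2p)^{p-1}n^{2p-1}.$$

The proof is in Appendix C.2. Part (a) is the Haagerup–de la Harpe bound in the present setting, included for comparison with Theorem 1. By part (c) and Theorem 4, for each finitely supported law with $T\ge2$, the worst value of $(\mathbb E\widetilde T^p)^{1/p}$ is within universal constant factors of $p\,(\mathbb ET^{2p-1})^{1/p}$.

**Remark 3.** *If the state records the elapsed time, then $\nu$ determines the law of $T$, and $\widetilde T$ has that law. The losses above occur when it does not. For example, Theorems 4 and 5 bound the output length of any maximum-likelihood $n$-gram model in terms of the lengths in its corpus, independently of the vocabulary and of $n$.*

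## A Proof of Lemma 1

Given $\mathcal H_t$ and $a_t$, the state $s_{t+1}$ has law $\alpha(\cdot\mid s_t,a_t)$. Summing over $t$ gives Eq. 1, and taking $g=\mathbb 1\{s'=x\}$ gives $\nu=\mu_0+\nu P$.

By Eq. 1, the transitions out of states of $\mathcal X_\nu$ that have positive probability are the same for $\sigma$ and $\pi_\nu$. So $\pi_\nu$ stays in $\mathcal X_\nu\cup\{s_\perp\}$ and can reach $s_\perp$ from each state of $\mathcal X_\nu$. Hence $\rho(P)<1$ and $\nu=\sum_{j\ge0}\mu_0P^j$. Finally, $\langle1,P^k1\rangle=\sum_{j\ge k}\mathbb P(\widetilde T>j)=\mathbb E(\widetilde T-k)_+$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

We use a Schur test whose weight is a concave function of the expected remaining time. Define $B$ on $(0,\omega]$ by

$$B(x):=\begin{cases}-\cot x,&x\le\pi/3,\\[2pt]-\frac1{\sqrt3}+\frac43\big(x-\frac\pi3\big),&x\ge\pi/3.\end{cases}$$

This function is continuously differentiable, increasing and concave, and $B(\omega)=1/\sqrt3$. It satisfies $B'\ge1+B^2$: equality holds on the first piece, and $|B|\le1/\sqrt3$ on the second.

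Let $\theta:=\omega/(H+1)$, so that $\theta<\pi/3$. For $h\in[0,H]$, put

$$\varphi(h):=\arctan B((h+1)\theta),\qquad\gamma(h):=\cos\theta+\sin\theta\,B((h+1)\theta)=\frac{\cos(\varphi(h)-\theta)}{\cos\varphi(h)}.$$

Then $\gamma$ is strictly increasing and concave, $\gamma(0)=0$, and $\varphi'\ge\theta$. For $h\in[1,H]$ we have $-\pi/2<\varphi(h-1)\le\varphi(h)-\theta$, so

$$\gamma(h-1)\le\cos\theta+\sin\theta\tan(\varphi(h)-\theta),\qquad\frac1{\gamma(h)}=\cos\theta-\sin\theta\tan(\varphi(h)-\theta).$$

Adding these gives

$$\gamma(h-1)+1/\gamma(h)\le2\cos\theta.\tag{2}$$

Let $f\ge0$ and $x_t:=f(s_t)$. For $t+1<T$ we have $h_{t+1}\ge1$ and $2x_tx_{t+1}\le\gamma(h_{t+1})x_t^2+x_{t+1}^2/\gamma(h_{t+1})$. By Eq. 1,

$$2\langle f,Pf\rangle=2\,\mathbb E\sum_{t+1<T}x_tx_{t+1}\le\mathbb E\sum_{t<T}x_t^2\Big(\gamma(h_{t+1})+\frac1{\gamma(h_t)}\Big).$$

On $\{t<T\}$ we have $\mathbb E[h_{t+1}\mid\mathcal H_t]=h_t-1$, so Jensen's inequality gives $\mathbb E[\gamma(h_{t+1})\mid\mathcal H_t]\le\gamma(h_t-1)$. By Eq. 2, the right-hand side is at most $2\cos\theta\,\|f\|^2$. Thus $w(P)\le\cos\theta$.

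Berger's inequality gives $w(P^K)\le\cos^K\theta$. The tail bound follows from Lemma 1 and $\|1\|^2=\mathbb ET$.

The difference of the Bellman iterates is obtained from $Q_1-Q_2$ by averaging over $\pi_\nu$, applying $P^{K-1}$, and averaging over $\alpha$. Both averaging maps have norm at most one, by Jensen's inequality and $\nu P\le\nu$. Since $\|P^{K-1}\|\le2\cos^{K-1}\theta$, the claim follows. ∎

### B.2 Proof of Theorem 2

We build a chain with a large quadratic form, convert that form into spectral radius by mixing shifted copies of the chain, and then reduce the mixture to two policies.

Consider an absorbing chain $C$ on a finite set $I$, with initial state $x_0$ and occupancy measure $\eta>0$. For $f:I\to(0,\infty)$ and $\xi\in\mathbb R$, define

$$\psi(\xi):=\frac{\sum_{x,y\in I}\eta(x)C(x,y)f(x)^{1-\xi}f(y)^{1+\xi}}{\sum_{x\in I}\eta(x)f(x)^2}.$$

If some transition increases $f$ and another decreases it, then $\psi$ is convex and tends to infinity in both directions. We will use the fact that when convex functions converge pointwise to such a function, their minima converge.

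**Step 1: a comb.** Put

$$\theta:=\omega/H,\qquad k:=\lfloor\pi/(3\theta)\rfloor-1,\qquad\beta:=2\theta/\sqrt3,\qquad\phi_j:=\frac{\sin(j\theta)}{\sin((k+1)\theta)}.$$

The states are $(i,j)$ with $0\le i<N$ and $1\le j\le k+1$, and $x_0=(0,k+1)$. From $(i,k+1)$, the chain moves to $(i,k)$ with probability $\beta$ and to $(i+1,k+1)$ otherwise. From $(i,j)$ with $j\le k$, it moves to $(i,j-1)$. Leaving the index range means termination. All expected termination times are at most $1/\beta+k\le H-1$.

The occupancy measure is $\eta(i,k+1)=(1-\beta)^i$ and $\eta(i,j)=\beta(1-\beta)^i$ for $j\le k$. Take $f(i,j):=(1-\beta)^{-i/2}\phi_j$. As $N\to\infty$, the function $\psi$ converges to

$$\psi_\infty(\xi)=\frac{(1-\beta)^{(1-\xi)/2}+\beta\sum_{j=1}^k\phi_{j+1}^{1-\xi}\phi_j^{1+\xi}}{1+\beta\sum_{j=1}^k\phi_j^2}.$$

Fix $|\xi|<1$ and let $D(u,v):=\frac{1-\xi}2u^2+\frac{1+\xi}2v^2-u^{1-\xi}v^{1+\xi}$. Since $\phi_0=0$ and $\phi_{k+1}=1$,

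$$1-\psi_\infty(\xi)=\frac{D(\sqrt{1-\beta},1)+\beta\sum_{j=0}^kD(\phi_{j+1},\phi_j)}{1+\beta\sum_{j=1}^k\phi_j^2}.$$

The ratio $D(u,v)/(u-v)^2$ is a bounded function of $v/u$, and it tends to $(1-\xi^2)/2$ as $v/u\to1$. Also, $j/(j+1)\le\phi_j/\phi_{j+1}\le1$ and $\phi_{j+1}-\phi_j=O(\theta)$. Passing to Riemann sums as $H\to\infty$ gives

$$\frac{1-\psi_\infty(\xi)}{\theta^2}\longrightarrow\frac{1-\xi^2}2\cdot\frac{\frac13+\frac8{3\sqrt3}\int_0^{\pi/3}\cos^2x\,dx}{1+\frac8{3\sqrt3}\int_0^{\pi/3}\sin^2x\,dx}=\frac{1-\xi^2}2,$$

because the numerator and denominator of the second fraction both equal $\frac23+\frac{4\pi}{9\sqrt3}$.

The functions on the left are concave on $\mathbb R$. They therefore converge uniformly on $[-\frac12,\frac12]$, and for large $H$ they attain their global maxima there. Choosing $N$ large enough for each $H$, we obtain

$$\psi_*:=\min_{\xi\in\mathbb R}\psi(\xi)=1-\frac{\omega^2+o(1)}{2H^2}.\tag{3}$$

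A sufficiently small perturbation of $f$ preserves Eq. 3. We may thus assume that $f=e^{\delta\ell}$, with $\delta>0$ and $\ell$ integer-valued.

**Step 2: shifted copies.** Identify $I$ with a cyclic group, let $\ell_{\max}:=\max|\ell|$, and let $M$ be large. Consider the MDP whose states are an initial state $o$ and the pairs $(u,v)\in\mathbb Z\times I$ with $|u|\le M+\ell_{\max}$. We call $u$ the level. An action names the next state, which is either a pair or $s_\perp$.

For $|j|\le M$ and $c\in I$, embed $I$ by $x\mapsto(j+\ell(x),c+x)$. The policy $\pi_{j,c}$ moves from $o$ to the image of $x_0$, follows $C$ on the image of $I$, and terminates elsewhere. Hence $H(\pi_{j,c})\le H$. Mix these policies with weights proportional to $e^{-2\delta j}$.

Suppose that $|u|\le M-\ell_{\max}$. Each $x\in I$ is sent to $(u,v)$ by exactly one embedding, whose weighted occupancy there is proportional to $e^{-2\delta u}\eta(x)f(x)^2$. From any such state, the occupancy mixture therefore survives and changes level by $n$ with probability

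$$\kappa(n)=\frac{\sum_{x,y:\ \ell(y)-\ell(x)=n}\eta(x)f(x)^2C(x,y)}{\sum_x\eta(x)f(x)^2}.$$

Note that $\sum_n\kappa(n)e^{\delta(1+\xi)n}=\psi(\xi)$. If $\xi_*$ minimizes $\psi$, then $\hat\kappa(n):=\kappa(n)e^{\delta(1+\xi_*)n}/\psi_*$ is a probability distribution with mean zero. A mean-zero random walk on $\mathbb Z$ is recurrent (Chung & Fuchs, 1951), so $\sum_d\hat\kappa^{*d}(0)=\infty$. Since $\kappa^{*d}(0)=\psi_*^d\,\hat\kappa^{*d}(0)$, we get $\limsup_d\kappa^{*d}(0)^{1/d}=\psi_*$.

For $M\ge(2d+1)\ell_{\max}$, the indicator $\chi$ of level zero satisfies $P^d\chi\ge\kappa^{*d}(0)\chi$, which implies $\rho(P)\ge\kappa^{*d}(0)^{1/d}$. We can therefore choose $M$ so that $\rho:=\rho(P)\ge\psi_*-H^{-3}$.

**Step 3: two policies.** Index the policies of Step 2 by $i$, with weights $\lambda_i$, kernels $P_i$ and weighted occupancies $m_i(s):=\lambda_i\nu_i(s)$. By the Perron–Frobenius theorem, there is a nonzero $g\ge0$ with $Pg=\rho g$. For $m_i(s)>0$, set $e_i(s):=P_ig(s)-\rho g(s)$. Then $\sum_im_i(s)e_i(s)=0$.

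For each $s\in\mathcal X_\nu\setminus\{o\}$, split the masses $m_i(s)$ into finitely many pairs $z$ of pieces. Piece $b\in\{0,1\}$ of the pair $z$ has an index $i(z,b)$ and a mass $m(z,b)>0$, and we require

$$m(z,0)\,e_{i(z,0)}(s)+m(z,1)\,e_{i(z,1)}(s)=0.\tag{4}$$

To do so, pair each index having $e_i(s)=0$ with itself. Then repeatedly pair two indices of opposite signs, using up the remaining mass of at least one of them.

Define a new MDP with states $o$ and $(z,b)$, and with actions $a\in\{0,1\}$. Write $\oplus$ for addition modulo two. A transition under action $a$ is generated as follows.

1. At a state $(z,b)$ lying above $s$, set $i:=i(z,b\oplus a)$. At $o$, set $s:=o$ and draw $i$ from $\lambda$.
2. Draw $s'$ by one step of policy $i$ from $s$, and terminate if $s'=s_\perp$.
3. Choose a piece $(z',b')$ of index $i$ above $s'$ with probability $m(z',b')/m_i(s')$, and move to $(z',b'\oplus a)$.

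Under a constant action $a$, the index $i$ never changes, and the underlying state follows policy $i$. So both constant policies have expected termination time at most $H$ from every state. The occupancy of $(z,b)$ under the constant action $a$ is $m(z,b\oplus a)$.

At $(z,b)$, their equal-weight occupancy mixture thus uses the two pieces of $z$ in proportion to their masses. Lift $g$ to the new states. It satisfies the eigenvalue equation with eigenvalue $\rho$ at each $(z,b)$ by Eq. 4, and at $o$ because $m_i(o)=\lambda_i$. The new spectral radius is therefore at least $\rho$.

Finally, add an independent termination probability $\varepsilon'>0$ to every transition. This makes the MDP proper and does not increase the termination times of the constant policies. The occupancy measures are positive at all states and continuous at $\varepsilon'=0$, so the spectral radius of the mixture is continuous there too. For small $\varepsilon'$, Eq. 3 gives the theorem. ∎

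### B.3 Proof of Theorem 3

**Upper bound.** We use a level-set argument. Bounds of a similar product form are known for Eulerian digraphs (Boczkowski et al., 2018).

Let $g(s):=\mathbb E_s^{\pi_\nu}[T]$ on $\mathcal X_\nu$, with $g(s_\perp)=0$. List its values on $\mathcal X_\nu$ as $g_1<\dots<g_m$, and put $g_0:=1\le g_1$. Fix $j\ge1$, and let $A:=\{g\ge g_j\}$ and $\Delta:=g_j-g_{j-1}$. Since $g-Pg=1$, Eq. 1 gives

$$\nu(A)=\mathbb E\sum_{t<T}\mathbb 1\{s_t\in A\}\big(g(s_t)-g(s_{t+1})\big).$$

Let $N$ count the maximal runs of consecutive visits to $A$, and let $N'$ count those followed by a non-terminal state. The sum telescopes over each run. A run followed by a non-terminal state contributes at least $\Delta$, and a run followed by termination contributes at least $g_j\ge\Delta+1$. Therefore

$$\nu(A)+\mathbb EN'\ge(\Delta+1)\,\mathbb EN\ge(\Delta+1)\,\mathbb P(N\ge1).$$

The visits to $A$ and the $N'$ non-terminal states following the runs occur at distinct times, all between the first visit to $A$ and $T-1$. Applying Assumption 1 at that first visit gives

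$$\nu(A)+\mathbb EN'\le H\,\mathbb P(N\ge1).$$

As $\mathbb P(N\ge1)>0$, we get $\Delta\le H-1$. Summing over $j$ yields $g_m\le1+|\mathcal X_\nu|(H-1)$.

From a state outside $\mathcal X_\nu$, the policy follows $\pi_1$ until the time $S$ at which it enters $\mathcal X_\nu\cup\{s_\perp\}$. If $q$ is the probability of entering $\mathcal X_\nu$, then $\mathbb ES+q\le H(\pi_1)\le H$. The expected termination time is at most

$$\mathbb ES+qg_m\le H+|\mathcal X_\nu|(H-1)\le1+|\mathcal X|(H-1).$$

**Sharpness.** Fix $G\in(2,H)$. Take states $1,\dots,n$ and initial state $1$. Say that action $b\in\{0,1\}$ *owns* the states $j\equiv b\pmod2$.

At $j\ge2$, the owner moves to $j-1$ with probability $1/(G-1)$ and otherwise stays, while the other action terminates. At state $1$, each action jumps to each state $j\ge2$ that it owns with probability $\varepsilon^j$. If no jump occurs, action $0$ terminates, while action $1$ terminates with probability $1/G$ and otherwise stays.

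This MDP is proper, and the constant policies satisfy $H(\pi_b)\le G+o(1)<H$ as $\varepsilon\to0$. Give $\pi_0$ weight $\sqrt\varepsilon$ and $\pi_1$ the remaining weight. At $j\ge2$, the weighted occupancy of the owner is $\Omega(\varepsilon^{j+1/2})$, and that of the other policy is $O(\varepsilon^{j+1})$. At state $1$, these quantities are $\Omega(1)$ and $O(\sqrt\varepsilon)$.

Hence $\pi_\nu$ converges to the policy that always selects the owner. Its expected termination time from $n$ converges to $(n-1)(G-1)+G=1+n(G-1)$. Now let $G\uparrow H$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

Let $u_N(s):=\mathbb E_s^{\pi_\nu}\big[\exp\big(\sum_{t<T}r(s_t,a_t)\big)\mathbb 1\{T\le N\}\big]$, with $u_N(s_\perp)=1$. These functions are finite, and

$$u_N(s)\le u_{N+1}(s)=\sum_{a,s'}\pi_\nu(a\mid s)\alpha(s'\mid s,a)e^{r(s,a)}u_N(s').$$

Multiply by $\nu(s)u_N(s)$, sum over $s$, and apply Eq. 1. With $x_t:=u_N(s_t)$ along a trajectory of $\sigma$, this gives $0\le\mathbb E\sum_{t<T}(e^{r_t}x_tx_{t+1}-x_t^2)$. Set $x_{-1}:=1$ and add $e^c\,\mathbb Ex_0$ to both sides:

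$$e^c\,\mathbb E\,u_N(s_0)\le\mathbb E\Big[\sum_{t=-1}^{T-1}e^{r_t}x_tx_{t+1}-\sum_{t=0}^{T-1}x_t^2\Big].\tag{5}$$

Fix the trajectory, and let $F$ be the conditional expectation of $e^W$. We show that the bracket in Eq. 5 is at most $F$, and may assume $F<\infty$.

Let $y_t$ be the expected exponential of the reward collected by simple random walk from $t$ until it is at an endpoint. Every interior vertex is reached with positive probability, so $0<y_t<\infty$. We have $y_{-1}=y_T=1$, and

$$2y_t=e^{r_{t-1}}y_{t-1}+e^{r_t}y_{t+1}\quad(0\le t<T),\qquad2F=e^{r_{-1}}y_0+e^{r_{T-1}}y_{T-1}.$$

Apply $2x_tx_{t+1}\le x_t^2\,y_{t+1}/y_t+x_{t+1}^2\,y_t/y_{t+1}$ to each term of the first sum in Eq. 5. Each interior $x_t^2$ receives total coefficient one, which cancels the second sum. The endpoints $x_{-1}=x_T=1$ contribute $F$. Letting $N\to\infty$ in Eq. 5 proves the first claim.

Taking $r\equiv c=z$ gives the comparison of $\widetilde T$ with $\tau(T)$. These two variables have the same mean, and $(e^{-zx}-1+zx)/z^2\uparrow x^2/2$ as $z\downarrow0$ for $x\ge0$. Monotone convergence gives $\mathbb E\widetilde T^2\le\mathbb E\tau(T)^2$, which is the second-moment bound.

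For equality, take a disjoint row of $n$ states for each $n$ in the support of the given law. The two actions move left and right, and leaving a row terminates. Draw $n$ from the law, start at a uniformly random end of that row, and let $\sigma$ cross the row. Then $T=n$, and $\pi_\nu$ performs simple random walk, so $\widetilde T$ has the law of $\tau(T)$. ∎

### C.2 Proof of Theorem 5

Let $S_n$ be the kernel of simple random walk on $\{1,\dots,n\}$, killed on exit. It is symmetric, and its largest eigenvalue is $\cos\frac\pi{n+1}$, with unit eigenvector $\big(\sqrt{2/(n+1)}\sin\frac{j\pi}{n+1}\big)_j$. Applying this bound to each trajectory in Eq. 1 gives, for real $f$,

$$\langle f,Pf\rangle\le\mathbb E\Big[\cos\frac\pi{T+1}\sum_{t<T}f(s_t)^2\Big].\tag{6}$$

**(a)** Eq. 6 gives $w(P)\le\cos(\pi/(L+1))$. Apply Berger's inequality and Lemma 1.

**(b)** We use Eq. 6 as a weighted Poincaré inequality, in the spirit of Röckner & Wang (2001). Put $q:=p-1$. For real $u\ge0$, define

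$$f_u:=e^{-u(I-P)}1,\qquad F_u:=\sum_{t<T}f_u(s_t)^2\in[0,T],\qquad y(u):=\|f_u\|^2=\mathbb EF_u.$$

Since $1-\cos\frac\pi{T+1}\ge\frac4{(T+1)^2}\ge T^{-2}$, Eq. 6 gives $-y'(u)\ge2\,\mathbb E[F_u/T^2]$. The function $y$ decays exponentially because $\rho(P)<1$. Integration by parts yields

$$J:=\int_0^\infty qu^{q-1}y(u)\,du\ge2\,\mathbb E\int_0^\infty\frac{u^q}{T^2}F_u\,du.$$

Write $J=2J-J$ and keep only the range where the resulting integrand is positive:

$$J\le2\,\mathbb E\Big[T\int_0^{qT^2}\Big(qu^{q-1}-\frac{u^q}{T^2}\Big)du\Big]=\frac{2q^q}{q+1}\,\mathbb ET^{2q+1}.\tag{7}$$

The adjoint $P^*$ is substochastic, since $\nu P\le\nu$, and it has the same quadratic form as $P$. So Eq. 7 also holds for the corresponding quantities $f_u^*$, $y^*$ and $J^*$.

Let $U$ be a sum of $\widetilde T$ independent exponential variables of mean one. Jensen's inequality gives $\mathbb E\widetilde T^p\le\mathbb EU^p$. Since $\mathbb P(U>u)=\mu_0f_u$ and $\nu=\mu_0(I-P)^{-1}$,

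$$\mathbb E(U-u)_+=\langle1,f_u\rangle=\langle f^*_{u/2},f_{u/2}\rangle\le\tfrac12\big(y(u/2)+y^*(u/2)\big).$$

Therefore

$$\mathbb EU^p=p\int_0^\infty qu^{q-1}\,\mathbb E(U-u)_+\,du\le p\,2^q\,\frac{J+J^*}2\le2(2q)^q\,\mathbb ET^{2q+1}.$$

**(c)** Lemma 1, applied to the equality example of Theorem 4, gives $\mathbb E(\tau(n)-k)_+=1^\top S_n^k1$. For even $k$, every term of the spectral expansion is nonnegative. The coefficient of the largest eigenvalue is

$$\frac2{n+1}\cot^2\frac\pi{2(n+1)}\ge\frac{8(n+1)}{\pi^2}-\frac2{n+1}\ge\frac{8n}{\pi^2},$$

where we used $\cot^2x\ge x^{-2}-1$ and $n\ge2$. This proves the first bound.

For the second, take $k=2\lceil p\rceil n^2\le4pn^2$. Combine the first bound with $\tau(n)^p\ge k^{p-1}(\tau(n)-k)_+$ and with $\cos x\ge e^{-x^2}$ on $[0,\pi/3]$. ∎
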